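\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Rare transitions to second order]{Second-order entropy rate for
Hidden Markov Chains with rare transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite Markov chain with irreducible transition matrix $I+pA$ is
observed through a finite memoryless channel with distinct rows. We expand
the entropy rate of the output as $p\to0$, with error $o(p^2|\log p|)$,
and give formulas for the coefficients. Unless certain relative entropies
coincide, we reduce the error to $o(p^2)$. For the symmetric binary chain
and a binary symmetric channel with crossover probability in $(0,1/2)$,
the coefficient of $p^2$ is a non-constant periodic function of $\log p$.
\end{abstract}

\maketitle

Let $(X_n)_{n\in\mathbb Z}$ be a stationary Markov chain on a finite set
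$S$, $|S|\ge2$, with irreducible transition matrix $P(p)=I+pA$. Here $A$
is fixed, with zero row sums and non-negative off-diagonal entries, and
$p>0$ is small. The stationary distribution $(\pi_a)_{a\in S}$ is the same
for every $p$. The chain is observed through a memoryless channel with
finite output alphabet and matrix $Q$: given $X$, the outputs $Y_n$ are
independent, and the law of $Y_n$ is the row $Q_{X_n}$. Following Peres
and Quas \cite{PQ}, we assume throughout that the channel is
\emph{statistically distinguishing}, meaning that no two rows of $Q$
coincide. Both $A$ and $Q$ may have zero entries.

Logarithms are natural, $H$ denotes entropy and $h$ denotes entropy rate.
We write $h(P(p))$ for the entropy rate of $X$ and $H_{\text{chan}}(a)$
for the entropy of $Q_a$, and put
\[
L=\log(1/p),\qquad
D(b\|a)=\sum_jQ_b(j)\log\frac{Q_b(j)}{Q_a(j)}\in(0,\infty]\quad(a\ne b).
\]

The first-order term comes from isolated transitions. For $a\ne b$, take
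independent symbols $Y_i$ with law $Q_a$ for $i\le0$ and law $Q_b$ for
$i\ge1$, and set
\begin{equation}\label{eq:W}
W_{ab}=1+\sum_{r\ge1}\prod_{i=1}^r\frac{Q_a(Y_i)}{Q_b(Y_i)}
+\sum_{r\ge1}\prod_{i=1-r}^{0}\frac{Q_b(Y_i)}{Q_a(Y_i)},\qquad
\kappa_{ab}=\E\log W_{ab}.
\end{equation}
Thus $1/W_{ab}$ is the posterior probability, under a flat prior, of the
true location of the transition.

The logarithmic second-order terms come from pairs of transitions. A
\emph{detour} is a triple $\tau=(a,b,c)$ with $b\notin\{a,c\}$ and
$w_\tau:=\pi_aA_{ab}A_{bc}>0$, such that either $c=a$ or $A_{ac}>0$. Let
$m_\tau=2$ if $c=a$ and $m_\tau=1$ otherwise, and let
\[
D_\tau=\min\{D(b\|a),D(b\|c)\},\qquad 1/\infty=0.
\]
The detour is \emph{tied} if $c\ne a$ and $D(b\|a)=D(b\|c)<\infty$. In
that case $s_\tau$ denotes the standard deviation of $\log(Q_a/Q_c)$ under
$Q_b$. An untied detour with $D_\tau<\infty$ is \emph{arithmetic} if the
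values of $\log(Q_b/Q_d)$ on the support of $Q_b$ lie in a discrete
subgroup of $\mathbb R$, where $d\in\{a,c\}$ attains the minimum.

\begin{thm}\label{thm:main}
Let $Y$ be the output of a statistically distinguishing channel whose
input has irreducible transition matrix $P(p)=I+pA$. As $p\to0$,
\begin{multline}\label{eq:main}
h(Y)=h(P(p))+\sum_a\pi_aH_{\text{chan}}(a)-\kappa p\\
-p^2\bigl(\alpha L^2+\beta L^{3/2}+\beta'L\log L+\gamma L
+\mathcal R(p)\bigr),
\end{multline}
where $\mathcal R(p)=o(L)$,
\begin{align*}
\kappa&=\sum_{a\ne b}\pi_aA_{ab}\kappa_{ab},&
\alpha&=\sum_\tau\frac{w_\tau m_\tau^2}{2D_\tau},\\
\beta&=\frac23\sqrt{\frac2\pi}\sum_{\tau\text{ tied}}
\frac{w_\tau s_\tau}{D_\tau^{3/2}},&
\beta'&=\sum_{\tau\text{ tied},\ s_\tau=0}\frac{w_\tau}{D_\tau},
\end{align*}
and $\gamma$ is the constant given in \eqref{eq:gamma} below.

Suppose in addition that no detour is tied, as is always the case when
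$|S|=2$. Then $\beta=\beta'=0$ and
\begin{equation}\label{eq:untied}
\mathcal R(p)=\Phi(L)+o(1),
\end{equation}
where $\Phi$ is a finite sum of continuous periodic functions. If none of
the detours with $D_\tau<\infty$ is arithmetic, then $\Phi$ is constant.
If all of them are arithmetic, then the $o(1)$ is $O(p^\delta)$ for some
$\delta>0$.
\end{thm}

The closest earlier result, and the sharpest published one that we know in
this regime, is the theorem of Peres and Quas \cite{PQ}. It shows that
$h(Y)$ falls short of the first two terms of \eqref{eq:main} by $O(p)$.
It also shows that the deficit has exact order $p$ if $Q_a$ and $Q_b$ have
overlapping supports for some $a\ne b$ with $A_{ab}>0$. That condition is
equivalent to $\kappa>0$, so Theorem \ref{thm:main} contains both
statements.

Most earlier work concerns the symmetric binary chain, $A_{01}=A_{10}=1$,
observed through the binary symmetric channel with crossover probability
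$\epsilon$. Write $g$ for the binary entropy function. The bounds of Nair,
Ordentlich and Weissman \cite{NOW} and of Chigansky \cite{Chigansky} give
$h(Y)=g(p)+g(\epsilon)-O(pL)$, and \cite{PQ} replaces the last term by
$\Theta(p)$. Ordentlich \cite{Ordentlich} notes that his later lower bound
is weaker than that of \cite{PQ} as $p\to0$. In this example we can
describe $\Phi$ up to its mean value.

\begin{thm}\label{thm:bsc}
Consider the symmetric binary chain and the binary symmetric channel with
$0<\epsilon<1/2$. Let $\lambda=\log((1-\epsilon)/\epsilon)$,
$D=(1-2\epsilon)\lambda$, $W=W_{01}$ and $\kappa=\E\log W$. For some
$\delta>0$,
\begin{multline*}
h(Y)=g(p)+g(\epsilon)-\kappa p-\frac2Dp^2L^2
-\Bigl(\frac{2-4\kappa}{D}+\frac{4\epsilon(1-\epsilon)}{(1-2\epsilon)^2}
-1\Bigr)p^2L\\-p^2\Phi(L)+O(p^{2+\delta}),
\end{multline*}
where, with $\omega_k=2\pi k/\lambda$ and a constant $\Phi_0$,
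\begin{equation}\label{eq:fourier}
\Phi(L)=\Phi_0-\frac\pi D\sum_{k\ne0}
\frac{(\E W^{-i\omega_k})^2}{\omega_k(1-i\omega_k)\sinh(\pi\omega_k)}
\,e^{2i\omega_kL}.
\end{equation}
For every such $\epsilon$, the $(\lambda/2)$-periodic function $\Phi$ is
non-constant.
\end{thm}

In particular, no finite linear combination of real powers $p^iL^j$
approximates this entropy rate to within $o(p^2)$. This contrasts with the
expansions that Han and Marcus \cite{HM} obtain near a weak Black Hole.
With three or more states, symmetry produces ties. Suppose $|S|=k$, all
off-diagonal entries of $A$ are $1$, and all off-diagonal entries of the
$k\times k$ matrix $Q$ are $\epsilon\in(0,1/k)$. With
$\lambda=\log((1-(k-1)\epsilon)/\epsilon)$ and $D=(1-k\epsilon)\lambda$,
we get
\[
\alpha=\frac{(k-1)(k+2)}{2D},\qquad
\beta=\frac{4(k-1)(k-2)\lambda}{3D^{3/2}}\sqrt{\frac\epsilon\pi}.
\]
The coefficient $\beta'$ can be non-zero only if $Q$ has a zero entry. We
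do not obtain an error $o(p^2)$ in \eqref{eq:main} when ties are present.

Related phenomena are known in other models. For a symmetric two-state
chain in continuous time and Gaussian white noise, the information rate
has a closed form (see \cite{GSV}), whose expansion contains terms of
orders $p^2L^2$ and $p^2L$. Derrida and Hilhorst \cite{DH} predicted
singular terms, log-periodic for arithmetic disorder, in the Lyapunov
exponent of nearly diagonal random $2\times2$ matrices; see
\cite{GGG,Havret} for rigorous results. The two series in \eqref{eq:W} are
perpetuities, and Grincevi\v cius \cite{Grin} found a periodic factor in
the tails of perpetuities in the arithmetic case. Kevei \cite{Kevei}
showed that this factor can be constant, so the last assertion of Theorem
\ref{thm:bsc} needs a separate argument.

We outline the proof. As in \cite{PQ}, we use the identity
\begin{equation}\label{eq:basic}
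h(Y)=h(P(p))+\sum_a\pi_aH_{\text{chan}}(a)-h(X|Y)
\end{equation}
and estimate $h(X|Y)$ on blocks containing few transitions. A version of
Birch's bounds \cite{Birch} reduces the problem to one block, in which we
keep the paths with at most two transitions. The only contribution that is
not polynomial in $p$ is the uncertainty about whether a detour took
place. A detour that spends time $\ell$ at $b$ has prior odds about
$e^{-m_\tau L}$ against the paths that skip $b$, while the output supplies
about $D_\tau\ell$ units of evidence for it. Summing
$(m_\tau L-D_\tau\ell)^+$ over $\ell$ explains $\alpha$. The finer terms
come from a renewal sum for a perturbed random walk, in the spirit of
nonlinear renewal theory \cite{Woodroofe}. For a tied detour the evidence
is reduced by the maximum of a centred walk, which has order $\sqrt\ell$
when $s_\tau>0$. This explains $\beta$.

We use the following notation. The constants $C,\delta>0$ and those
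implicit in $O(\cdot)$ depend only on $A$ and $Q$, and may change from
line to line. A path $x$ has a transition \emph{at $r$} if
$x_r\ne x_{r+1}$, and $|x|$ is its number of transitions. We write $\E_x$
for expectation given $X=x$, and
$\Lambda(x')=\prod_iQ_{x'_i}(Y_i)/Q_{x_i}(Y_i)$ for the likelihood ratio
of a competing path $x'$. Fix $\rho\in(0,1)$ with
$\sum_j\sqrt{Q_a(j)Q_b(j)}\le\rho$ for all $a\ne b$. If $x'$ differs from
$x$ in $d$ places, then
\begin{equation}\label{eq:bhat}
\E_x\Lambda(x')\le1,\qquad \E_x\sqrt{\Lambda(x')}\le\rho^d,\qquad
\Lambda(x')\in\{0\}\cup[e^{-Cd},e^{Cd}]\ \text{ a.s.}
\end{equation}
We often combine this with $\log(1+\sum y_i)\le t^{-1}\sum y_i^t$, valid
for $y_i\ge0$ and $0<t\le1$. For example, $\E\sqrt{W_{ab}}<\infty$, and if
$W_{ab}^{(k)}$ is obtained by keeping the terms $r\le k$ in \eqref{eq:W},
then $0\le\kappa_{ab}-\E\log W_{ab}^{(k)}\le C\rho^k$. Finally, let
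\[
f(u)=\log(1+e^u)+e^u\log(1+e^{-u}),\qquad f(-\infty)=0,\qquad
\bar f(u)=f(u)-u-1.
\]
Since $f'(u)=e^u\log(1+e^{-u})\in(0,1)$, both $f$ and $\bar f$ are
$1$-Lipschitz. Also
\begin{equation}\label{eq:f}
0\le f(u)\le C\log(1+e^{u/2}),\qquad 0\le\bar f(u)\le e^{-u}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first define the renewal sum attached to a detour $\tau=(a,b,c)$. For
$\ell\ge1$, let the input be $a$ on $i\le0$, $b$ on $1\le i\le\ell$, and
$c$ on $i>\ell$. For $k\le\ell/3$, let $W^{(k)}$ be the sum of the
likelihood ratios of the paths obtained by moving the first transition by
at most $k$ places. Define $\widetilde W^{(k)}$ in the same way for the
second transition. These variables are independent, with the laws of
$W_{ab}^{(k)}$ and $W_{bc}^{(k)}$.

Call a path from $a$ to $c$ with at most one transition a
\emph{shortcut}. If $c=a$ there is just one, and $M_\ell$ denotes its
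likelihood ratio. If $c\ne a$, let $\Lambda_r$ be the likelihood ratio of
the shortcut with transition at $r$, and let
$M_\ell=\sum_{r=-\ell}^{2\ell}\Lambda_r$. In this case
\begin{equation}\label{eq:outside}
\Lambda_r=\Lambda_0\prod_{r<i\le0}\frac{Q_c(Y_i)}{Q_a(Y_i)}\quad(r<0),
\qquad
\Lambda_r=\Lambda_\ell\prod_{\ell<i\le r}\frac{Q_a(Y_i)}{Q_c(Y_i)}
\quad(r>\ell).
\end{equation}
Put
\[
J_\ell=\log\frac{W^{(\lfloor\ell/3\rfloor)}
\widetilde W^{(\lfloor\ell/3\rfloor)}}{M_\ell}\in(-\infty,\infty],\qquad
G_\tau(z)=\sum_{\ell\ge1}\E f(z-J_\ell).
\]
By \eqref{eq:bhat}, $|J_\ell|\le C\ell$ whenever $J_\ell$ is finite, and
$\E\sqrt{M_\ell}\le C\ell\rho^\ell$. Since $J_\ell\ge-\log M_\ell$,
\eqref{eq:f} and Jensen's inequality give
\begin{equation}\label{eq:tail}
\E f(z-J_\ell)\le C\log\bigl(1+Ce^{z/2}\ell\rho^\ell\bigr).
\end{equation}
Let $z_\tau=m_\tau L+z_\tau^0$, where $z^0_\tau=-\log(A_{ab}A_{ba})$ if
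$c=a$, and $z_\tau^0=\log(A_{ac}/(A_{ab}A_{bc}))$ otherwise. Write
$G(p)=\sum_\tau w_\tau G_\tau(z_\tau)$. In Steps 1--3 we prove that, for
some constant $v$,
\begin{equation}\label{eq:reduction}
h(X|Y)=\kappa p+p^2\bigl(v+G(p)\bigr)+O(p^{2+\delta}).
\end{equation}
In Steps 4--6 we expand each $G_\tau(z)$ as $z\to\infty$.

\smallskip
\emph{Step 1.} Let $F_n=H(X_0^n|X_0,X_n,Y_0^n)$. We show that
\begin{equation}\label{eq:window}
h(X|Y)=F_n-F_{n-1}+O(p^{5/2})\qquad(L^2\le n\le p^{-1/20}).
\end{equation}
By the chain rule, stationarity and the Markov property,
\[
F_n-F_{n-1}=H(X_1|X_0,X_n,Y_0^n)=H(X_1|X_{-\infty}^0,X_n,Y).
\]
Since $h(X|Y)=H(X_1|X_{-\infty}^0,Y)\le H(X_1|X_0,Y_0^n)$, it follows that
\[
0\le h(X|Y)-(F_n-F_{n-1})\le I(X_1;X_n|X_0,Y_0^n).
\]

Let $X'$ be a conditionally independent copy of $X_0^n$ given
$(X_0,Y_0^n)$, and let $E$ be the event that $X_i\ne X_i'$ for all
$1\le i\le n$. Conditionally, $X$ and $X'$ are independent inhomogeneous
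Markov chains with the same kernels. Exchanging them after their first
meeting in $[1,n]$ therefore preserves their joint law. Hence the
conditional laws of $(X_1,X_n)$ and $(X_1,X_n')$ are at total variation
distance at most $\PP(E|X_0,Y_0^n)$. The second law is the product of the
marginals of the first, and entropy on $S^2$ is H\"older continuous with
exponent $9/10$. By Jensen's inequality, the mutual information above is
at most $C\,\PP(E)^{9/10}$.

The pairs $(X_0^n,Y_0^n)$ and $(X',Y_0^n)$ have the same law. So, outside
an event of probability $O((pn)^3)$, each path has at most two
transitions. Both are then constant on at least one of five fixed disjoint
subintervals of $[1,n]$ of length $\lfloor n/5\rfloor$. On each
subinterval, estimate a constant input from the output by maximum
likelihood. By \eqref{eq:bhat}, the probability that $X$ is constant there
and differs from the estimate is $O(\rho^{n/5})$. The same holds for $X'$.
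Thus $\PP(E)=O((pn)^3+\rho^{n/5})=O(p^{2.85})$, which proves
\eqref{eq:window}.

\smallskip
\emph{Step 2.} For $n$ in the same range, we show that
\begin{equation}\label{eq:Fn}
F_n=pu_n+p^2v_n+np^2G(p)+O(p^2L^3+p^{2+\delta}n^4),
\end{equation}
where $u_n$ and $v_n$ do not depend on $p$, and $u_n/n\to\kappa$.

Revealing whether $X_0^n$ has more than two transitions changes $F_n$ by
$O((pn)^3L)$, and the event that it does contributes $O((pn)^3n)$. We may
therefore discard these paths, both as inputs and as competitors, at a
cost $O(p^3n^4)$.

Now fix the endpoints and the output. Let $\mathsf p_1$ and $\mathsf p_2$
be the total joint probabilities of the paths with $|x|\le1$ and with
$|x|=2$. The uncertainty about which class occurred contributes
\[
\mathsf p_1\log(1+\mathsf p_2/\mathsf p_1)
+\mathsf p_2\log(1+\mathsf p_1/\mathsf p_2)
=\mathsf p_2f(\log(\mathsf p_1/\mathsf p_2)),
\]
which is interpreted as zero if a class has probability zero. For a path
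$x$ of positive probability $\PP(x)$, let $Z_1$ be the sum of
$\Lambda(x')\PP(x')/\PP(x)$ over the paths $x'$ with the same endpoints
and $|x'|\le1$. Let $Z_2$ be the corresponding sum over $|x'|=2$. If
$|x|=0$ then $Z_1=1$, so the chain rule gives
\begin{multline}\label{eq:split}
F_n=\sum_{|x|=1}\PP(x)\E_x\log Z_1\\
+\sum_{|x|=2}\PP(x)\E_x\bigl[\log Z_2+f(\log(Z_1/Z_2))\bigr]+O(p^3n^4).
\end{multline}

A path with a single transition, from $a$ to $b$ at $r$, has probability
\[
p\,\pi_aA_{ab}(1+pA_{aa})^r(1+pA_{bb})^{n-1-r}.
\]
For such a path, the first two derivatives of $\log Z_1$ with respect to
$p$ are $O(n)$ and $O(n^2)$, uniformly in the output, and
$0\le\E_x\log Z_1\le C\log n$. By Taylor's theorem, the first sum in
\eqref{eq:split} is $pu_n+p^2v_n'+O(p^3n^4)$ with $u_n,v_n'$ independent
of $p$. At $p=0$, the variable $Z_1$ is a truncation of $W_{ab}$, with $r$
terms in one series and $n-1-r$ in the other. Hence $u_n/n\to\kappa$.

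In the second sum we replace all the holding probabilities $1+pA_{aa}$ by
$1$. This changes $\log\PP(x)$, $\log Z_1$ and $\log Z_2$ by $O(pn)$. The
bracket lies between $0$ and $1+\log(Z_1+Z_2)$, so its mean is $O(L)$. The
total change is thus $O(p^3n^3L)=O(p^3n^4)$. Afterwards $Z_2$ is a
variable $Z\ge1$ that does not depend on $p$, with $\E_xZ\le Cn^2$, so the
terms $\log Z$ can be absorbed in $p^2v_n$.

Suppose $x$ visits $\tau=(a,b,c)$ in turn and spends time $\ell$ at $b$.
If $\tau$ is not a detour, then $Z_1=0$. If it is, then $Z_1=e^{z_\tau}M$,
where $M$ is the sum of the likelihood ratios of all shortcuts in the
block. With $J_x=\log(Z/M)$, it remains to evaluate
\[
p^2\sum_\tau w_\tau\sum_{x\text{ of type }\tau}\E_xf(z_\tau-J_x).
\]

Shift $x$ so that its transitions are at $0$ and $\ell$, and call it
\emph{interior} if the shifted block contains $[-\ell,2\ell+1]$. For given
$\tau$ and $\ell$ there are $(n-3\ell)^+=n-O(\ell)$ interior paths and
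$O(\ell)$ others. The bound \eqref{eq:tail} also holds for $J_x$, by the
same proof. At $z=z_\tau$, the sum over $\ell$ of $\ell$ times that bound
is $O(L^3)$. So we may ignore the non-interior paths and the $O(\ell)$
error in the count.

Let $x$ be interior. By \eqref{eq:outside}, $M>0$ if and only if
$M_\ell>0$, and
\[
\E_x[\log(M/M_\ell);M_\ell>0]\le C\rho^\ell.
\]
The product $W^{(\lfloor\ell/3\rfloor)}\widetilde W^{(\lfloor\ell/3\rfloor)}
\ge1$ is a partial sum of $Z$. Each of the $O(n^2)$ omitted paths differs
from $x$ in at least $\ell/3$ places, since it either has another middle
state or moves a transition by more than $\ell/3$. By \eqref{eq:bhat},
\begin{equation}\label{eq:JJ}
\E_x[|J_x-J_\ell|;J_\ell<\infty]\le Cn^2\rho^{\ell/3}.
\end{equation}
Now write
\begin{multline*}
\E_xf(z_\tau-J_x)=\E f(z_\tau-J_\ell)+\E_x[J_\ell-J_x;J_\ell<\infty]\\
+\E_x[\bar f(z_\tau-J_x)-\bar f(z_\tau-J_\ell);J_\ell<\infty].
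\end{multline*}
The middle term does not depend on $p$, and is absorbed in $v_n$. The last
term is $O(n^2\rho^{\ell/3})$ by \eqref{eq:JJ}. It is also
$O(pn^2e^{C\ell})$, because $\bar f(u)\le e^{-u}$, $e^{-z_\tau}\le Cp$,
and $M\ge M_\ell\ge e^{-C\ell}$ when $J_\ell<\infty$. The smaller of these
two bounds is $O(n^2p^\delta)$, uniformly in $\ell$. Summing over the
$O(n^2)$ paths proves \eqref{eq:Fn}.

\smallskip
\emph{Step 3.} Take $\delta\le1$ as in \eqref{eq:Fn}, and let
$\eta=\delta/25$. For large $j$, put $n=\lfloor2^{j\eta}\rfloor$,
$\bar u_j=(u_{2n}-u_n)/n$ and $\bar v_j=(v_{2n}-v_n)/n$. Averaging
\eqref{eq:window} over block lengths in $(n,2n]$ and applying
\eqref{eq:Fn} gives
\[
h(X|Y)-p^2G(p)=p\bar u_j+p^2\bar v_j+O(p^{2+\eta/2})\qquad
(2^{-j-2}\le p\le2^{-j}).
\]
Compare the formulas for $j$ and $j+1$ at the two points $p=2^{-j-1}$ and
$p=2^{-j-2}$. This gives
\[
\bar u_{j+1}-\bar u_j=O(2^{-j(1+\eta/2)}),\qquad
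\bar v_{j+1}-\bar v_j=O(2^{-j\eta/2}).
\]
Both sequences therefore converge at these rates. The first has limit
$\kappa$, since $u_n/n\to\kappa$. This proves \eqref{eq:reduction}.

\smallskip
\emph{Step 4.} From now on we fix $\tau=(a,b,c)$ and write $D=D_\tau$.
Suppose first that $D=\infty$. Let $T_a$ and $T_c$ be the supports of
$Q_a$ and $Q_c$, so that $Q_b(T_a)<1$ and $Q_b(T_c)<1$. We have
$J_\ell<\infty$ exactly when $Y_1^\ell$ is a word over $T_a$ followed by a
word over $T_c$. This has exponentially small probability in $\ell$.
Splitting such a word at its first letter outside $T_a$ gives
\begin{equation}\label{eq:g1}
\gamma_\tau:=\sum_{\ell\ge1}\PP(J_\ell<\infty)
=\frac{1-Q_b(T_a\cap T_c)}{(1-Q_b(T_a))(1-Q_b(T_c))}-1.
\end{equation}
When $J_\ell$ is finite, $|J_\ell|\le C\ell$, and so
$\bar f(z-J_\ell)\le C\min(\ell,e^{C\ell-z})$ for $z\ge0$. Writing
$f(u)=u+1+\bar f(u)$, we obtain
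\begin{equation}\label{eq:G1}
G_\tau(z)=\gamma_\tau z+\text{const}+O(e^{-\delta z}).
\end{equation}

\smallskip
\emph{Step 5.} Suppose that $D<\infty$ and $\tau$ is untied. Reversing
time exchanges $a$ and $c$ in the definition of $G_\tau$, so we may assume
$D=D(b\|a)$. Let $U_m$ be the random walk whose steps
$\xi_i=\log(Q_b(Y_i)/Q_a(Y_i))$ are computed from independent symbols of
law $Q_b$. The steps take finitely many values and have mean $D$. Write
$\sigma^2$ for their variance.

We begin with the unperturbed sum. The polynomial
\[
q(z)=\frac{z^2}{2D}+\Bigl(\frac1D+\frac{\sigma^2}{2D^2}+\frac12\Bigr)z
\]
satisfies $q(z)-\E q(z-\xi_1)=z+1$. Put $q_+=q\mathbf 1_{[0,\infty)}$ and
\begin{equation}\label{eq:psi}
\psi(z)=f(z)-q_+(z)+\E q_+(z-\xi_1).
\end{equation}
Then $\psi$ is Lipschitz, and $\psi$ and $\psi'$ are $O(e^{-|z|/2})$.
Since $\E q_+(z-U_m)\to0$ as $m\to\infty$, telescoping gives
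\[
\sum_{m\ge0}\E f(z-U_m)=q_+(z)+\sum_{m\ge0}\E\psi(z-U_m).
\]
By the renewal theorem on the line \cite[\S XI.9]{Feller}, as $z\to\infty$,
\begin{equation}\label{eq:renewal}
\sum_{m\ge0}\E f(z-U_m)=q(z)+\varphi(z)+o(1).
\end{equation}
Here $\varphi$ is the constant $D^{-1}\int\psi$ in the non-arithmetic
case. If the steps generate $\lambda\mathbb Z$, it is the Lipschitz
periodic function
\begin{equation}\label{eq:phi}
\varphi(z)=\frac\lambda D\sum_{j\in\mathbb Z}\psi(z-j\lambda).
\end{equation}
In the latter case the masses $\sum_m\PP(U_m=j\lambda)$ satisfy, for
$j\ne0$, a finite linear recurrence with constant coefficients. They tend
to $\lambda/D$ as $j\to\infty$ and to $0$ as $j\to-\infty$, and must
therefore do so exponentially fast. The error in \eqref{eq:renewal} is
then $O(e^{-\delta z})$.

We next control the perturbation $\zeta_\ell=J_\ell-U_\ell$. If $c=a$ then
$M_\ell=e^{-U_\ell}$, and we put $M^{(k)}=1$. If $c\ne a$ then
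$\Lambda_\ell=e^{-U_\ell}$, and we put
$M^{(k)}=\sum_{|r-\ell|\le k}\Lambda_r/\Lambda_\ell$. For $k\le\ell/3$,
let
\[
\zeta^{(k)}=\log\bigl(W^{(k)}\widetilde W^{(k)}/M^{(k)}\bigr).
\]
This depends only on the outputs within distance $k$ of the two
transitions. Its law does not depend on $\ell$, and $|\zeta^{(k)}|\le Ck$.

If $c\ne a$, then $\Lambda_r/\Lambda_\ell$ is a product of $|r-\ell|$
independent factors. Each factor is $Q_c/Q_a$ evaluated under $Q_a$ or
$Q_b$, or $Q_a/Q_c$ evaluated under $Q_c$. All three have negative mean
logarithm, possibly $-\infty$; for the second this is the assumption
$D(b\|a)<D(b\|c)$. So for some $t\in(0,1)$, all three have $t$th moment
less than $1$. In either case it follows that
\begin{equation}\label{eq:zeta}
\E|\zeta_\ell-\zeta^{(k)}|\le Ce^{-\delta k}\qquad(\ell\ge3k).
\end{equation}
Indexing the outputs from the two transitions, we may regard the
$\zeta^{(k)}$ as defined on one probability space. They then converge
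exponentially fast in mean to
$\zeta=\log(W^{(\infty)}\widetilde W^{(\infty)}/M^{(\infty)})$. Put
\[
\mu=\E\zeta=\kappa_{ab}+\kappa_{bc}-\E\log M^{(\infty)}.
\]

Take $k=\lfloor\delta z\rfloor$, with $\delta$ so small that
$|J_\ell|\le z/2$ for $\ell<3k$, and that $B=U_{3k}+\zeta^{(k)}$ satisfies
$|B|\le z/2$. For $\ell<3k$ we replace $f(z-J_\ell)$ by $z+1-J_\ell$. For
$\ell\ge3k$ we replace $J_\ell$ by $U_\ell+\zeta^{(k)}$. The total error
is exponentially small in $z$. To see this, use \eqref{eq:f} for
$\ell<3k$ and \eqref{eq:zeta} for $3k\le\ell\le z^2$. For $\ell>z^2$, use
\eqref{eq:tail} and $\E f(z-U_\ell-\zeta^{(k)})\le Ce^z\rho^\ell$.

For $\ell\ge3k$, the variable $U_\ell+\zeta^{(k)}$ has the law of $B$ plus
an independent copy of $U_{\ell-3k}$. Hence \eqref{eq:renewal} gives
\[
G_\tau(z)=\sum_{\ell=1}^{3k-1}(z+1-\E J_\ell)+\E q(z-B)
+\E\varphi(z-B)+o(1).
\]
By periodicity,
$\E\varphi(z-B)=\E\varphi(z-\zeta^{(k)})=\E\varphi(z-\zeta)+O(e^{-\delta k})$.
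Also $q(z)-\E q(z-U_{3k})=\sum_{\ell=0}^{3k-1}(z+1-D\ell)$. Expanding the
quadratic $q$ about $z-U_{3k}$, we find that the first two terms on the
right add up to $q(z)-z-q'(z)\E\zeta^{(k)}+C_k$, where
\[
C_k=-1+3k\E\zeta^{(k)}-\sum_{\ell=1}^{3k-1}\E\zeta_\ell
+\frac{\Cov(U_{3k},\zeta^{(k)})}{D}+\frac{\E(\zeta^{(k)})^2}{2D}.
\]
The covariance is unchanged if $U_{3k}$ is replaced by $U_\ell$ for any
$\ell\ge3k$. Taking $\ell=3k+3$ and using \eqref{eq:zeta}, we get
$C_{k+1}-C_k=O(ke^{-\delta k})$. So $C_k$ converges exponentially fast,
and
\begin{gather}
G_\tau(z)=\frac{z^2}{2D}+\gamma_\tau z+\text{const}
+\E\varphi(z-\zeta)+o(1),\label{eq:G2}\\
\gamma_\tau=\frac{1-\mu}{D}+\frac{\sigma^2}{2D^2}-\frac12.\label{eq:g2}
\end{gather}
In the arithmetic case, the error in \eqref{eq:G2} is $O(e^{-\delta z})$.

\smallskip
\emph{Step 6.} Suppose that $\tau$ is tied, and write $s=s_\tau$. Let $U$
be as in Step 5. Let $U'$ have steps $\xi_i'=\log(Q_b(Y_i)/Q_c(Y_i))$,
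with variance $\sigma'^2$. Then $V=U'-U$ is a centred walk with step
variance $s^2$, and $\Lambda_r=e^{V_r-U'_\ell}$ for $0\le r\le\ell$. We
claim that if $s>0$, then for some constant $\nu$,
\begin{equation}\label{eq:softmax}
\E\log\sum_{r=0}^\ell e^{V_r}=s\sqrt{2\ell/\pi}+\nu+o(1).
\end{equation}

We treat the maximum first. Kac's identity \cite{Kac} states that
\[
\E\max_{0\le r\le\ell}V_r=\sum_{j=1}^\ell\frac{\E V_j^+}{j}
=\sum_{j=1}^\ell\frac{\E|V_j|}{2j}.
\]
If $\phi$ is the characteristic function of a step, then
\[
\E|V_j|-s\sqrt{2j/\pi}=\frac2\pi\int_0^\infty
\bigl(e^{-js^2t^2/2}-\operatorname{Re}\phi(t)^j\bigr)\frac{dt}{t^2}.
\]
On a small interval $[0,t_0]$, the expression in parentheses is
$O((jt^4+j^2t^6)e^{-\delta jt^2})$. For $t\ge t_0$ we use
$|\phi(t)|^2\le1-\delta\sin^2(dt/2)$, where $d$ is the distance between
two values of the step. Both ranges contribute $O(j^{-1/2})$. Therefore
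$\E\max_{r\le\ell}V_r=s\sqrt{2\ell/\pi}+\text{const}+o(1)$.

It remains to show that the mean of
$\Xi_\ell=\log\sum_{r\le\ell}e^{V_r}-\max_{r\le\ell}V_r$ converges. We
split the walk at its maximum, a standard device for exponential
functionals (compare \cite{AGKV}). Let
$\mathcal A_m(u)=\{\min_{r\le m}V_r\ge-u\}$ and
$\mathcal A_m=\mathcal A_m(0)$. For a centred walk with finite non-zero
variance and $u\ge0$, the sequence $\sqrt m\,\PP(\mathcal A_m(u))$ has a
finite positive limit and is bounded by $C(1+u)$. Moreover,
\[
\PP(\mathcal A_j,\ V_j\le u)\le C(1+u)^2j^{-3/2}.
\]
See \cite{Kozlov} and \cite[\S2.2 and Lemma 2.2]{AS} for these facts. By
the Markov property, the law of $(V_1,\dots,V_k)$ given $\mathcal A_m$
converges as $m\to\infty$, and
\[
\E\Bigl[\sum_{j=k+1}^me^{-V_j}\Bigm|\mathcal A_m\Bigr]
\le C\sqrt m\sum_{j=k+1}^m\frac{1}{j^{3/2}(m-j+1)^{1/2}}
\le\frac{C}{\sqrt{k+1}}.
\]
Let $K_m=\sum_{j=1}^me^{-V_j}$ and $I_m=\#\{1\le j\le m:V_j=0\}$. The
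last display also controls the terms of $I_m$ with $j>k$. It follows that,
given $\mathcal A_m$, the pair $(K_m,I_m)$ converges in law and has
bounded mean. The same holds for the corresponding objects
$\mathcal A_m^-,K_m^-,I_m^-$ of an independent copy of $-V$. Sum over the
maximizing times $r$ and divide by their number. This gives
\[
\E\Xi_\ell=\sum_{r=0}^\ell\PP(\mathcal A_r)\PP(\mathcal A^-_{\ell-r})\,
\E\Bigl[\frac{\log(1+K_r+K^-_{\ell-r})}{1+I_r+I^-_{\ell-r}}
\Bigm|\mathcal A_r\cap\mathcal A^-_{\ell-r}\Bigr].
\]
The conditional expectations are bounded, and converge as
$r,\ell-r\to\infty$. Since $\sum_{0<r<\ell}(r(\ell-r))^{-1/2}\to\pi$, the
whole sum converges. This proves \eqref{eq:softmax}. If $s=0$, the left
side of \eqref{eq:softmax} is $\log(\ell+1)$, and we set $\nu=0$.

By \eqref{eq:outside},
\[
M_\ell=e^{-U'_\ell}\Bigl(\sum_{r=0}^\ell e^{V_r}+R_\ell
+R'_\ell e^{V_\ell}\Bigr),
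\]
where $R_\ell,R'_\ell\ge0$ and $\E\sqrt{R_\ell}$, $\E\sqrt{R'_\ell}$ are
bounded. Both $\sum_re^{V_r}$ and $\sum_re^{V_r-V_\ell}$ tend to infinity
in probability. So the change in $\log M_\ell$ caused by $R_\ell$ and
$R_\ell'$ tends to zero in probability. It is at most
$\log(1+R_\ell+R_\ell')$, all of whose moments are bounded, so it also
tends to zero in mean. With $\mu=\kappa_{ab}+\kappa_{bc}-\nu$, we conclude
that
\begin{equation}\label{eq:meanJ}
\E J_\ell=D\ell-s\sqrt{2\ell/\pi}-\mathbf 1_{\{s=0\}}\log\ell+\mu+o(1).
\end{equation}

The same representation shows that
$J_\ell-(U'_\ell-\max_{r\le\ell}V_r)$ is $O(\log(\ell+1))$ in every moment
norm. Hence every moment of $\chi_\ell=(J_\ell-D\ell)/\sqrt\ell$ is
bounded. By Donsker's theorem, $\chi_\ell$ converges in law to
\[
\chi=\mathcal B'(1)-\max_{[0,1]}(\mathcal B'-\mathcal B),
\]
where $(\mathcal B,\mathcal B')$ is a Brownian motion with the covariance
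of $(\xi_1,\xi_1')$. A standard Brownian motion $\mathsf w$ on $[0,1]$ has
$\E(\max\mathsf w)^2=1$ and $\E[\mathsf w(1)\max\mathsf w]=1/2$.
Regressing $\mathcal B'$ on $\mathcal B'-\mathcal B$ therefore gives
\[
\E\chi^2=\sigma'^2+s^2-\Cov(\xi_1',\xi_1'-\xi_1)
=(\sigma^2+\sigma'^2+s^2)/2,
\]
and this is also valid when $s=0$.

Let $N=z/D$, and write
\begin{equation}\label{eq:threesums}
G_\tau(z)=\sum_{\ell\le N}(z+1-\E J_\ell)
+\sum_{\ell\le N}\E\bar f(z-J_\ell)+\sum_{\ell>N}\E f(z-J_\ell).
\end{equation}
Put $\ell=N+t\sqrt N$ and $y=\pm\sqrt\ell\,\chi_\ell-D|t|\sqrt N$, with
the plus sign when $t\le0$. In each of the last two sums, the variable
inside the expectation is $y^++O(1)$, and it lies between $0$ and
$y^++Ce^{-y^-/2}$. For fixed $t\ne0$, its mean divided by $\sqrt N$
therefore tends to $\E(\pm\chi-D|t|)^+$. This ratio is also at most
$C(1+|t|)^{-2}$. Indeed, $\ell\le N(1+|t|)$, so we may split according to
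whether $\sqrt{1+|t|}\,|\chi_\ell|$ exceeds $D|t|/2$ and use the moment
bounds. By dominated convergence, the last two sums in
\eqref{eq:threesums} add up to
\[
N\int_0^\infty\E\bigl[(\chi-Dt)^++(-\chi-Dt)^+\bigr]dt+o(N)
=\frac{N\,\E\chi^2}{2D}+o(N).
\]
Evaluating the first sum by \eqref{eq:meanJ}, we obtain
\begin{gather}
G_\tau(z)=\frac{z^2}{2D}+\frac23\sqrt{\frac2\pi}\,\frac{s\,z^{3/2}}{D^{3/2}}
+\mathbf 1_{\{s=0\}}\frac{z\log z}{D}+\gamma_\tau z+o(z),\label{eq:G3}\\
\gamma_\tau=\frac{1-\mu}{D}+\frac{\sigma^2+\sigma'^2+s^2}{4D^2}-\frac12
-\mathbf 1_{\{s=0\}}\frac{1+\log D}{D}.\label{eq:g3}
\end{gather}

\smallskip
To finish, substitute $z=m_\tau L+z_\tau^0$ in \eqref{eq:G1},
\eqref{eq:G2} and \eqref{eq:G3}, noting that $m_\tau=1$ for a tied detour.
With \eqref{eq:reduction} and \eqref{eq:basic}, this gives
\eqref{eq:main}, where
\begin{equation}\label{eq:gamma}
\gamma=\sum_\tau w_\tau m_\tau\Bigl(\gamma_\tau+\frac{z_\tau^0}{D_\tau}\Bigr)
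\end{equation}
and $\gamma_\tau$ is given by \eqref{eq:g1}, \eqref{eq:g2} or
\eqref{eq:g3}. If there are no ties, only \eqref{eq:G1} and \eqref{eq:G2}
occur. We then get \eqref{eq:untied}, with $\Phi(L)$ equal to a constant
plus the sum of the terms $w_\tau\E\varphi(z_\tau-\zeta)$ from
\eqref{eq:G2}. The assertions about arithmetic detours follow from Step 5.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bsc}]
There are two detours, each with $w_\tau=1/2$ and $z_\tau=2L$. Both are
arithmetic, with steps $\pm\lambda$ of mean $D$ and variance
$\sigma^2=4\epsilon(1-\epsilon)\lambda^2$. The variable $\zeta$ is the sum
of two independent copies of $\log W$, so $\mu=2\kappa$. The expansion now
follows from Theorem \ref{thm:main} and \eqref{eq:g2}, with
$\Phi(L)=\text{const}+\E\varphi(2L-\zeta)$.

By \eqref{eq:phi}, the $k$th Fourier coefficient of $\varphi$ is
$D^{-1}\int\psi(u)e^{-i\omega_ku}\,du$. For $0<\operatorname{Re}y<1/2$,
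\eqref{eq:psi} gives
\[
\int_{\mathbb R}\psi(u)e^{-yu}\,du=\frac{\pi}{y(1-y)\sin\pi y}
-(1-\E e^{-y\xi_1})\int_0^\infty q(u)e^{-yu}\,du.
\]
The last integral is a polynomial in $1/y$, and
$\E e^{-i\omega_k\xi_1}=1$. Letting $y\to i\omega_k$ for $k\ne0$ proves
\eqref{eq:fourier}. In particular, $\Phi$ is constant only if $\log W$ is
uniformly distributed modulo $\lambda$. We assume that it is, and derive a
contradiction.

Let $\theta=\epsilon/(1-\epsilon)=e^{-\lambda}$. We have $W=1+R+R'$, where
$R$ and $R'$ are independent copies of $\sum_{m\ge1}e^{-U_m}$.
Conditioning on the first step shows that $\Psi(t)=\E e^{-t(1+R)}$
satisfies
\begin{equation}\label{eq:qdiff}
e^t\Psi(t)=(1-\epsilon)\Psi(\theta t)+\epsilon\Psi(t/\theta).
\end{equation}
Also $\E e^{-tW}=e^t\Psi(t)^2$. We shall show that our assumption lets
$\Psi$ be continued to the slit plane, which is incompatible with its
decay on the positive axis.

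We first find the behaviour of $\Psi$ at $0$. For $t>0$, let
\[
\Omega(t)=\Psi'(t)\Psi(t/\theta)-\theta^{-1}\Psi(t)\Psi'(t/\theta).
\]
Multiply the derivative of \eqref{eq:qdiff} by $\Psi(t)$, and subtract
$\Psi'(t)$ times \eqref{eq:qdiff}. Since $(1-\epsilon)\theta=\epsilon$,
the result is $\epsilon(\Omega(\theta t)-\Omega(t))=\E e^{-tW}$. As
$\Omega$ vanishes at infinity,
\[
\epsilon\,\Omega(t)=\E\,\Sigma(tW),\qquad
\Sigma(u)=\sum_{j\ge1}\exp(-u\theta^{-j}).
\]
Iterating $\Sigma(\theta u)-\Sigma(u)=e^{-u}$ shows that
\[
\Sigma(u)=-\lambda^{-1}\log u+\Pi(u)+O(\log(1+u))\qquad(u>0),
\]
where $\Pi$ is continuous and $\Pi(\theta u)=\Pi(u)$. By our assumption,
$\E\Pi(tW)$ does not depend on $t$. Moreover, $\Psi(t)=1+O(\sqrt t)$
because $\E\sqrt R<\infty$. So there are constants $c_1,c_2$ such that, as
$t\downarrow0$,
\[
\frac{d}{dt}\log\frac{\Psi(t)}{\Psi(t/\theta)}
=\frac{\Omega(t)}{\Psi(t)\Psi(t/\theta)}=c_1\log t+c_2+o(1).
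\]
Integrating from $0$, and then summing over the arguments $\theta^jt$ for
$j\ge1$, we get
\begin{equation}\label{eq:Psi0}
\Psi(t)=1+a_1t+b_1t\log t+o(t)
\end{equation}
for some $a_1,b_1$. Substitution in \eqref{eq:qdiff} gives $b_1=1/D$.

Next we build a series solution with the same initial terms. Let
$m(y)=(1-\epsilon)\theta^y+\epsilon\theta^{-y}$, so that $m(0)=m(1)=1$ and
$m'(1)=D$. The series $\widetilde\Psi(t)=\sum_{k\ge0}(a_k+b_k\log t)t^k$
solves \eqref{eq:qdiff} formally if
\[
(m(k)-1)b_k=\sum_{j<k}\frac{b_j}{(k-j)!},\qquad
(m(k)-1)a_k+m'(k)b_k=\sum_{j<k}\frac{a_j}{(k-j)!}.
\]
For $k=0,1$ these equations hold with $a_0=1$, $b_0=0$ and $a_1,b_1$ as in
\eqref{eq:Psi0}. For $k\ge2$ they determine $a_k$ and $b_k$. The
quantities $1/(m(k)-1)$ and $m'(k)/(m(k)-1)$ are bounded for $k\ge2$, so
the coefficients grow at most geometrically. Thus $\widetilde\Psi$ is a
bounded analytic solution in a small disc about $0$, slit along the
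negative axis.

We claim that $\Psi=\widetilde\Psi$ for small $t>0$. Put $t_j=\theta^jt$
and $d_j=(\Psi(t_j)-\widetilde\Psi(t_j))/t_j$. Then $d_j\to0$ by
\eqref{eq:Psi0}, and \eqref{eq:qdiff} gives
\[
d_{j-1}-d_j=\theta(d_j-d_{j+1})+\frac{e^{t_j}-1}{1-\epsilon}\,d_j
\qquad(j\ge1).
\]
Iterating, $|d_{j-1}-d_j|\le Ct_j\sup_i|d_i|$. Summing,
$\sup_i|d_i|\le Ct\sup_i|d_i|$. For small $t$ this forces $d_0=0$, as
claimed.

Solving \eqref{eq:qdiff} for $\Psi(t/\theta)$ now extends $\Psi$
analytically to $\mathbb C\setminus(-\infty,0]$. In the right half-plane
the extension is the Laplace transform, so $|\Psi|\le1$ there. In the
closed left half-plane $|e^t|\le1$, so each enlargement of the radius by a
factor $1/\theta$ multiplies the supremum of $|\Psi|$ by at most
$2/\epsilon$. Hence $|\Psi(t)|\le C(1+|t|)^k$ on the slit plane, for some
integer $k$.

The function $\Psi(y^2)/(1+y)^{2k}$ is therefore bounded and analytic for
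$\operatorname{Re}y>0$, and it is at most $e^{-y^2}$ on the positive axis.
By the Phragm\'en--Lindel\"of principle, a bounded analytic function in
this half-plane that decays faster than every exponential on the positive
axis vanishes identically. But $\Psi(t)>0$ for $t>0$. This contradiction
shows that $\Phi$ is non-constant.
\end{proof}

\end{document}
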